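\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Bernstein-type Inequalities for the Log-likelihood Function of Aggregated Bernoulli Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ independent Bernoulli variables are observed only through a weighted sum, with weights in an arbitrary abelian group. We show that the log-likelihood of the sum satisfies a Bernstein-type inequality that depends on neither the parameters nor the weights. Its variance is at most $0.44n$, whereas $0.4392n$ is already reached when every variable is observed. For variables with $K$ categories and a sum of entropy $H$, we obtain a Bernstein-type inequality with variance term of order $H\log(nK/H)$, and this order is optimal.
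\end{abstract}

\section{Introduction}
Consider independent variables $X_i\sim\textnormal{Ber}(p_i)$, $i=1,\dots,n$, and fixed elements $a_1,\dots,a_n$ of an abelian group. Put
\begin{align*}
S=\sum_{i=1}^n X_ia_i,\qquad \pi(s)=\Prob(S=s),\qquad L=\log\pi(S).
\end{align*}
Thus $L$ is the log-likelihood when only $S$ is observed, and $H=-\E L$ is the entropy of $S$. We ask whether
\begin{align}
\Prob\left(|L-\E L|\geq n\epsilon\right)\leq c_1e^{-c_2n} \label{goal}
\end{align}
holds with positive constants determined by $\epsilon$ alone.

When the $a_i$ are the standard basis of $\mathbb{Z}^n$, this is the parameter-free inequality of \cite{zhao2020}. In that case \cite{ren2023} found the optimal constants, and \cite{zhao2022} found the optimal dependence on the number of categories for multinoulli variables. Binary data, however, are often available only in aggregated form. The degree sequence of a network with independent edges, the counts in overlapping pools, and the syndrome of a noise vector under a linear code are all of the form $S$.

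The standard tools do not give \eqref{goal}. The three papers above factorize the moment generating function (MGF), but $L$ is no longer a sum of independent terms. The bounded differences inequality fails even when $p_i\equiv1/2$. For $n=2m+1$ and integer weights $(m,1,\dots,1)$, we have
\begin{align}
\pi(0)=2^{-n},\qquad \pi(m)\geq \frac{1}{2n}, \label{example}
\end{align}
so a single variable can change $L$ by an amount of order $n$. Nor is \eqref{goal} inherited by general functions of the data. If $p_i\equiv 1/2$ and we observe the Boolean pools $\max(X_1,X_i)$, $i=1,\dots,n$, then the log-likelihood equals $-\log2$ or $-n\log2$, each with probability $1/2$.

Beyond product measures, concentration of the log-likelihood is known for log-concave densities \citep{bobkov2011,fradelizi2016}, but $\pi$ need not be log-concave in any sense. Two discrete results are closer to our question. \cite{hermon2024} bound the variance of the log-likelihood by $16d$ for continuous-time, reversible, conjugacy-invariant random walks on groups with $d$ generators. \cite{li2026} obtains dimension-free, constant-factor comparisons between R\'enyi entropies of positive orders of weighted Bernoulli sums, which amount to bounds on the MGF of $L$. Such comparisons cannot be uniform in the parameters: already for one $\textnormal{Ber}(p)$ variable, the ratio of the entropies of orders 1 and 2 diverges as $p\to0$.

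We show that \eqref{goal} holds for all weights and all parameters (Theorem \ref{thm:mgf}). Moreover, aggregation raises the worst-case variance of the log-likelihood by less than $0.2\%$, if at all (Theorem \ref{thm:var}). Section \ref{sec:ext} treats multinoulli variables and gives a stronger bound when $S$ has small entropy.

\section{Main Results}\label{sec:main}
Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. For $F\geq0$, let $\Ent(F)=\E[F\log F]-\E F\log\E F$. A subscript $i$ on $\E$, $\Var$ or $\Ent$ means that only $X_i$ is integrated. We use the entropy method, which rests on the following inequality for functions of independent variables (see \citealp{blm2013}, Chapter 4):
\begin{align}
\Ent(F)\leq\sum_{i}\E[\Ent_i(F)]. \label{tensor}
\end{align}

\begin{theorem}\label{thm:mgf}
Let $\sigma^2=4/e^2$. For all $p_i\in[0,1]$, all weights $a_i$, and all $\lambda>-1$,
\begin{align}
\E\left[e^{\lambda(L-\E L)}\right]\leq\exp\left\{\frac{n\sigma^2\lambda^2}{2(1-\lambda_-)}\right\}. \label{mgf}
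\end{align}
Consequently, for $t>0$,
\begin{align}
\Prob\left(|L-\E L|\geq t\right)\leq2\exp\left\{-\frac{t^2}{2(n\sigma^2+t)}\right\}. \label{tail}
\end{align}
\end{theorem}

\begin{proof}
Translating $S$ does not change $L$, so we may discard the variables with $p_i\in\{0,1\}$. Fix $i$. Let $w$ be the mass function of $W=S-X_ia_i$, and put
\begin{align*}
p(x)=\Prob(X_i=x),\qquad r(x\mid s)=\Prob(X_i=x\mid S=s),\qquad J=\log\frac{r(X_i\mid S)}{p(X_i)}.
\end{align*}
The pairs $(X_i,S)$ and $(X_i,W)$ determine each other, and $W$ is independent of $X_i$. Hence $\pi(S)\,r(X_i\mid S)=w(W)\,p(X_i)$, that is,
\begin{align}
L=\log w(W)-J. \label{bayes}
\end{align}
Replace $X_i$ by an independent copy $X_i'$, and denote the new values of $L$ and $J$ by $L'$ and $J'$. Since $W$ is unchanged, $\Delta:=L-L'=J'-J$. We have $e^{J'}\leq1/p(X_i')$ and
\begin{align}
\E\left[e^{-J}\mid S\right]=\sum_{x:\,r(x\mid S)>0}p(x)\leq1. \label{expJ}
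\end{align}
Exactly one value of $X_i'$ differs from $X_i$. Integrating first over $X_i'$ therefore gives
\begin{align}
\E\left[e^{\Delta}\one\{X_i'\neq X_i\}\mid S\right]\leq1. \label{key}
\end{align}
Because this bound is conditional on $S$, it remains available after we multiply by $e^{\lambda L}$. For $u\geq0$ and $0\leq s<1$, calculus gives $u^2e^{su}\leq\sigma^2(1-s)^{-2}e^u$. Since $\Delta=0$ when $X_i'=X_i$, \eqref{key} yields
\begin{align}
\E\left[\Delta_+^2e^{\lambda_-\Delta}\mid S\right]\leq\frac{\sigma^2}{(1-\lambda_-)^2}. \label{grad}
\end{align}

Next, let $g$ be a function of $X_i$ with mean $c$. The inequality $y\log y\geq cy+y-e^c$, applied to $y=\E_ie^g$, shows that
\begin{align*}
\Ent_i(e^g)\leq\E_i\left[(g-c-1)e^g+e^c\right]=\E_i\int_c^g(u-c)e^u\,du\leq\frac12e^{\max g}\Var_i(g).
\end{align*}
Take $g=\lambda L$ with the other variables fixed. If $L_1\geq L_2$ are the two values of $L$, then $\max g=\lambda L_1+\lambda_-(L_1-L_2)$ and $\Var_i(g)=\lambda^2p_i(1-p_i)(L_1-L_2)^2$. Together with \eqref{grad}, this gives
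\begin{align}
\E\left[\Ent_i(e^{\lambda L})\right]\leq\frac{\lambda^2}{2}\E\left[e^{\lambda L}\Delta_+^2e^{\lambda_-\Delta}\right]\leq\frac{\sigma^2\lambda^2}{2(1-\lambda_-)^2}\E\left[e^{\lambda L}\right]. \label{onesite}
\end{align}
Let $\psi(\lambda)=\log\E[e^{\lambda(L-\E L)}]$. By \eqref{tensor} and \eqref{onesite},
\begin{align*}
\frac{d}{d\lambda}\frac{\psi(\lambda)}{\lambda}=\frac{\Ent(e^{\lambda L})}{\lambda^2\E[e^{\lambda L}]}\leq\frac{n\sigma^2}{2(1-\lambda_-)^2}.
\end{align*}
As $\psi(\lambda)/\lambda\to0$ at the origin, integration between $0$ and $\lambda$ proves \eqref{mgf}. The Chernoff bound with $\lambda=\pm t/(n\sigma^2+t)$ proves \eqref{tail}.
\end{proof}

\begin{remark}
No parameter-free bound exists for $\lambda<-1$, even when $n=1$; see Proposition 1 of \cite{zhao2020}. Inequality \eqref{key} plays the role that a gradient estimate for the logarithmic heat kernel plays in \cite{hermon2024}.
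\end{remark}

The theorem extends to noisy linear measurements, with no condition on the design or on the signal-to-noise ratio.

\begin{corollary}
Let $a_i\in\mathbb{R}^d$ and $Y=S+\xi$, where $\xi$ is a non-degenerate Gaussian vector independent of $X_1,\dots,X_n$. Let $f$ be the density of $Y$. Then \eqref{mgf} and \eqref{tail} hold for $L=\log f(Y)$, with $n\sigma^2$ replaced by $n\sigma^2+d$.
\end{corollary}

\begin{proof}
After an affine change of variables, $\xi\sim N(0,I)$. Identity \eqref{bayes} holds with $Y$ in place of $S$ and with $w$ the density of $Y-X_ia_i$, so \eqref{onesite} is unchanged. There is one more term in \eqref{tensor}, corresponding to $\xi$. By the Gaussian logarithmic Sobolev inequality $\Ent(e^g)\leq\frac12\E[e^g|\nabla g|^2]$ and integration by parts, this term is at most
\begin{align*}
\frac{\lambda^2}{2}\int f^{1+\lambda}|\nabla\log f|^2=-\frac{\lambda^2}{2(1+\lambda)}\int f^{1+\lambda}\operatorname{tr}(\nabla^2\log f)\leq\frac{d\lambda^2}{2(1+\lambda)}\E\left[e^{\lambda L}\right].
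\end{align*}
Here we used $\nabla^2\log f(y)=\operatorname{Cov}(S\mid Y=y)-I$. There are no boundary terms because $f$ is a finite Gaussian mixture. Since $(1+\lambda)^{-1}\leq(1-\lambda_-)^{-2}$, the proof ends as before.
\end{proof}

We turn to the best constant in the variance. When all the $X_i$ are observed, the variance of the log-likelihood is $\sum_iv(p_i)$, where
\begin{align*}
v(p)=p(1-p)\left(\log\frac{1-p}{p}\right)^2.
\end{align*}
In terms of $y=\frac12\log\frac{1-p}{p}$, we have $v=(y/\cosh y)^2$. So on $[0,1/2]$ the function $v$ increases to its maximum $v^*=0.43922\ldots$, attained where $y\tanh y=1$ and $p=0.0832\ldots$, and then decreases. Aggregation can increase the variance: for two fair variables it is $0$ before adding them and $(\log2)^2/4$ afterwards. The worst case, however, barely moves.

\begin{theorem}\label{thm:var}
For every $n$,
\begin{align}
0.4392\,n\leq\sup\Var(L)\leq0.44\,n, \label{var1}
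\end{align}
where the supremum is over all groups, weights and parameters. Furthermore, if $p_i\leq p_{\max}\leq1/10$ for all $i$, then
\begin{align}
\Var(L)\leq\left(1+e^{-1/(2p_{\max})}\right)\sum_{i=1}^nv(p_i). \label{var2}
\end{align}
\end{theorem}

The proof uses a logarithmic Sobolev inequality to discount the rare large increments of $L$. This way of improving the Efron--Stein inequality goes back to \cite{talagrand1994} and \cite{falik2007}. We choose the constants so that the positive contribution of those increments cancels against a negative linear term.

\begin{proof}
The lower bound follows by taking the standard basis of $\mathbb{Z}^n$ as weights and $v(p_i)\equiv v^*$. For the upper bounds, note that replacing $(X_i,a_i)$ by $(1-X_i,-a_i)$ only translates $S$. We may thus assume $0<p_i\leq1/2$. Put
\begin{align*}
q_i=1-p_i,\qquad\beta_i=\log(q_i/p_i),\qquad\gamma_i=2\max(\beta_i,\log3).
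\end{align*}

\emph{Step 1: a decomposition of the variance.} On functions of $(X_1,\dots,X_n)$, with the inner product $\langle F,G\rangle=\E[FG]$, define
\begin{align*}
N=\sum_j\gamma_j(I-\E_j),\qquad R_i=\gamma_i(\gamma_iI+N)^{-1}=\int_0^\infty\gamma_ie^{-\gamma_is}e^{-sN}\,ds.
\end{align*}
The operator $R_i$ is self-adjoint and fixes constants. It preserves non-negativity, since $e^{-sN}$ is a Markov operator. The functions $\chi_U=\prod_{j\in U}(X_j-p_j)/\sqrt{p_jq_j}$, $U\subseteq\{1,\dots,n\}$, form an orthonormal eigenbasis of $N$, with eigenvalues $\gamma_U=\sum_{j\in U}\gamma_j$. Let
\begin{align*}
D_i=L|_{X_i=1}-L|_{X_i=0}=\frac{1}{\sqrt{p_iq_i}}\sum_{U\ni i}\langle L,\chi_U\rangle\chi_{U\setminus\{i\}}.
\end{align*}
Then
\begin{align}
V_i:=p_iq_i\langle D_i,R_iD_i\rangle=\sum_{U\ni i}\frac{\gamma_i}{\gamma_U}\langle L,\chi_U\rangle^2,\qquad\Var(L)=\sum_iV_i. \label{decomp}
\end{align}
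We now fix $i$ and drop it from the notation.

\emph{Step 2: a bound for $R$.} We claim that if $F\geq0$, $0<c\leq1$ and $\E[e^F]\leq e^{\gamma-2c}$, then
\begin{align}
\langle F,RF\rangle\leq\gamma\,\E\left[F-c(1-e^{-F})\right]. \label{resolvent}
\end{align}
The logarithmic Sobolev inequality for a Bernoulli variable (\citealp{diaconis1996}; see also \citealp{blm2013}, Chapter 5) states that
\begin{align*}
\Ent_j(u^2)\leq\frac{\beta_j}{q_j-p_j}\Var_j(u),
\end{align*}
with constant $2$ when $p_j=1/2$. The constant is at most $2\beta_j$ when $p_j\leq1/4$. It equals $\beta_j/\tanh(\beta_j/2)$, which increases with $\beta_j$, so it is at most $\gamma_j$ in all cases. By \eqref{tensor}, $\Ent(u^2)\leq\langle u,Nu\rangle$ for every $u$.

Take $u=(\gamma I+N)^{-1}F$. The variational formula for entropy gives $\Ent(u^2)\geq\E[u^2F]-\E[u^2]\log\E[e^F]$. Hence
\begin{align*}
\langle F,u\rangle=\gamma\E[u^2]+\langle u,Nu\rangle\geq\E\left[u^2(F+2c)\right].
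\end{align*}
By the Cauchy--Schwarz inequality, $\langle F,u\rangle^2\leq\E[u^2(F+2c)]\,\E[F^2/(F+2c)]$. Therefore
\begin{align*}
\langle F,u\rangle\leq\E\left[\frac{F^2}{F+2c}\right]\leq\E\left[F-\frac{2cF}{F+2}\right].
\end{align*}
The claim follows from $RF=\gamma u$ and the elementary inequality
\begin{align}
1-e^{-x}\leq\frac{2x}{x+2},\qquad x\geq0. \label{pade}
\end{align}

\emph{Step 3: the increment of $L$.} By \eqref{bayes},
\begin{align*}
D=A-B-\beta,\qquad A=-\log r(1\mid W+a),\qquad B=-\log r(0\mid W).
\end{align*}
Both $A$ and $B$ are non-negative and independent of $X_i$. Write $\rho=r(1\mid S)$ and $\zeta=1-\rho$, so that $\E\rho=p$. On $\{X_i=1\}$ we have $A=-\log\rho$, and on $\{X_i=0\}$ we have $B=-\log\zeta$. Conditioning on $S$ shows that, for any function $\varphi$,
\begin{align*}
p\,\E[\varphi(A)]=\E\left[\rho\,\varphi(-\log\rho)\one\{\rho>0\}\right],\qquad q\,\E[\varphi(B)]=\E\left[\zeta\,\varphi(-\log\zeta)\one\{\zeta>0\}\right].
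\end{align*}
With $m=\E[\rho\zeta]$, it follows that
\begin{align}
\E[e^A]\leq\frac1p,\qquad\E[e^B]\leq\frac1q,\qquad\E[1-e^{-A}]=\frac mp,\qquad\E[1-e^{-B}]=\frac mq. \label{AB}
\end{align}
Since $\zeta\log(1/\zeta)\leq\rho$ and $\rho+\zeta=1$, we have $\zeta\log(1/\zeta)\leq\rho\zeta(1+\log(1/\zeta))$. Also, $\zeta(1+\log(1/\zeta))\leq k\zeta+e^{-k}$ for every $k>0$. Taking expectations gives
\begin{align}
q\,\E B\leq km+pe^{-k}. \label{EB}
\end{align}

\emph{Step 4: the case $p\leq1/4$.} Here $\gamma=2\beta$. Let $c=\min\{1,\frac12\log(q^2/p)\}>0$. Then $1/q\leq1/p\leq e^{\gamma-2c}$, so \eqref{resolvent} applies to both $A$ and $B$. Since $\langle A,RB\rangle\geq0$,
\begin{align*}
\langle D,RD\rangle&\leq\beta^2-2\beta\,\E[A-B]+\langle A,RA\rangle+\langle B,RB\rangle\\
&\leq\beta^2+2\beta\left(2\,\E B-\frac{cm}{pq}\right),
\end{align*}
where we used \eqref{AB}, and the terms in $\E A$ have cancelled. Choosing $k=c/(2p)$ in \eqref{EB}, we obtain
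\begin{align}
V\leq v(p)+\eta(p),\qquad\eta(p):=4\beta p^2e^{-c/(2p)}. \label{eta}
\end{align}
For $p\leq1/10$ we have $c=1$ and $4\beta p^2\leq v(p)$. This proves \eqref{var2}.

The function $\eta$ increases on $(0,1/4]$, because $c/p$ decreases and $(\beta p^2)'=p(2\beta-1/q)>0$. The function $v$ decreases on $[1/10,1/4]$. Evaluating at the endpoints, and using $v\leq v^*$ on the first interval, gives the following upper bounds.
\begin{center}
\begin{tabular}{c|ccccc}
$p$ & $(0,\frac1{10}]$ & $[\frac1{10},\frac18]$ & $[\frac18,\frac16]$ & $[\frac16,\frac15]$ & $[\frac15,\frac14]$\\[2pt]\hline
$v(p)$ & 0.4393 & 0.4346 & 0.4142 & 0.3598 & 0.3075\\
$\eta(p)$ & 0.0006 & 0.0033 & 0.0211 & 0.0519 & 0.1221
\end{tabular}
\end{center}
Each column sums to less than $0.44$.

\emph{Step 5: the case $1/4<p\leq1/2$.} Now $\gamma\leq\gamma_j$ for every $j$, so the eigenvalues of $R$ on functions of mean zero are at most $1/2$. By \eqref{grad} with $\lambda=0$, we have $pq\,\E[D^2]=\E[\Delta_+^2]\leq\sigma^2$. Thus
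\begin{align*}
V\leq\frac{pq}{2}\left(\E[D^2]+(\E D)^2\right)\leq\frac{\sigma^2}{2}+\frac{(\E D)^2}{8}.
\end{align*}
Jensen's inequality and \eqref{AB} give $\E D\leq\log(1/p)-\beta\leq\log2$. In the other direction, $\E A\geq m/p$ by \eqref{AB}. So \eqref{EB} with $k=q/p\in[1,3]$ gives
\begin{align*}
-\E D\leq\log k+\frac{e^{-k}}{k}\leq\log3+\frac{e^{-3}}{3}<1.12,
\end{align*}
as the middle expression increases for $k\geq1$. Hence $V<0.43$.

We have shown that $V_i\leq0.44$ for every $i$, and \eqref{decomp} gives \eqref{var1}.
\end{proof}

\begin{remark}
We do not know whether the supremum in \eqref{var1} is exactly $v^*n$, or whether $\sigma^2$ can be lowered to $v^*$ in Theorem \ref{thm:mgf}. For parity checks, where $2a_i=0$, the supremum is exactly $v^*n$. In that case
\begin{align*}
e^{D}=\frac{p\,w(W)+q\,w(W+a)}{q\,w(W)+p\,w(W+a)}\in\left[\frac pq,\frac qp\right],
\end{align*}
so $V_i\leq v(p_i)$ for all parameters.
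\end{remark}

\section{Extension to Multinoulli Variables}\label{sec:ext}
Now let $X_1,\dots,X_n$ be independent with values in $\{1,\dots,K\}$, $K\geq2$, and with arbitrary laws. Let $S=\sum_ia_i(X_i)$, where each $a_i$ maps the categories into an abelian group. Define $\pi$, $L$ and $H$ as before. We always have $H\leq n\log K$, but $H$ is much smaller when only a few totals are observed. The next bound takes advantage of this, still without requiring the parameters to stay away from the boundary.

\begin{theorem}\label{thm:ext}
Let $h>0$ satisfy $H\leq h\leq n\log K$, and put $\kappa=\log(nK/h)$. Then $\Var(L)\leq112\,\kappa h$, and for all $t>0$,
\begin{align}
\Prob\left(|L-\E L|\geq t\right)\leq2\exp\left\{-\frac{t^2}{56\,\kappa\,(4h+t)}\right\}. \label{ext}
\end{align}
\end{theorem}

In particular, $-L/H\to1$ in probability along any sequence of models with $H/\log(nK)\to\infty$. The proof adapts the argument for self-bounding functions (\citealp{blm2013}, Chapter 6), with \eqref{key} controlling the categories of small probability.

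\begin{proof}
Discard the categories of probability zero. For each $i$, define $J$, $J'$ and $\Delta=J'-J$ as in the proof of Theorem \ref{thm:mgf}, with $W=S-a_i(X_i)$. Then \eqref{expJ} holds, and \eqref{key} holds with $K-1$ on the right.

Note that $\kappa\geq\log(K/\log K)\geq1$. Let $\tau=3\kappa$ and $|\lambda|\leq1/\tau$, and write $F=e^{\lambda L}$ and $F'=e^{\lambda L'}$. By Jensen's inequality, $\Ent_i(F)$ is at most the conditional covariance of $F$ and $\log F$. Hence
\begin{align}
\E[\Ent_i(F)]\leq\frac12\E\left[\lambda\Delta(F-F')\right]\leq\frac{\lambda^2}{2}\E\left[\Delta^2\max(F,F')\right]. \label{sym}
\end{align}
We split the last expectation according to the size of $\Delta$.

First consider $|\Delta|>\tau$. Since $(1-\lambda_-)\tau\geq\tau-1\geq2$, the function $u^2e^{-(1-\lambda_-)u}$ decreases for $u\geq\tau$ and is at most $\tau^2e^{1-\tau}$ there. By symmetry and \eqref{key}, this part of \eqref{sym} equals
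\begin{align*}
\lambda^2\E\left[F\Delta^2e^{\lambda_-\Delta}\one\{\Delta>\tau\}\right]\leq\lambda^2K\tau^2e^{1-\tau}\,\E F.
\end{align*}
As $nK=he^\kappa$, its sum over $i$ is at most $9\lambda^2\kappa^2he^{1-2\kappa}\,\E F\leq4\lambda^2\kappa h\,\E F$.

Next consider $|\Delta|\leq\tau$. On this event,
\begin{align*}
\max(F,F')\leq e\min(F,F'),\qquad\Delta^2\leq2\min(J^2,\tau^2)+2\min(J'^2,\tau^2).
\end{align*}
So this part of \eqref{sym} is at most $2e\lambda^2\E[F\min(J^2,\tau^2)]$. For all real $u$,
\begin{align*}
\min(u^2,\tau^2)\leq(2+\tau)(e^{-u}-1+u).
\end{align*}
Indeed, the last factor is at least $u^2/2$ for $u\leq0$, and at least $u^2/(2+u)$ for $u\geq0$ by \eqref{pade}. Using \eqref{expJ} and $2+\tau\leq5\kappa$, we get
\begin{align*}
\E\left[\min(J^2,\tau^2)\mid S\right]\leq5\kappa\,\E[J\mid S].
\end{align*}
Now $\E[J\mid S=s]$ is the relative entropy of the law of $X_i$ given $S=s$ with respect to its unconditional law. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. The sum of $\E[J\mid S=s]$ over $i$ is therefore at most the relative entropy of the joint law given $S=s$, which equals $-\log\pi(s)$.

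Combine the two parts with \eqref{tensor}, and set $b=28\kappa>10e\kappa$. Since $L\leq0$,
\begin{align}
\Ent(F)\leq b\lambda^2\,\E[F(h-L)]. \label{self}
\end{align}
Let $g(\lambda)=-\log\E[e^{\lambda(L-h)}]$. Then \eqref{self} reads $g-\lambda g'\leq b\lambda^2g'$, which says that $(1+b\lambda)g(\lambda)/\lambda$ is non-decreasing. Its limit at $0$ is $h+H$. For either sign of $\lambda$ with $|\lambda|<1/b$, it follows that $g(\lambda)\geq(h+H)\lambda/(1+b\lambda)$. Thus
\begin{align*}
\log\E\left[e^{\lambda(L-\E L)}\right]=(h+H)\lambda-g(\lambda)\leq\frac{2bh\lambda^2}{1-b|\lambda|}.
\end{align*}
Letting $\lambda\to0$ gives $\Var(L)\leq4bh$. The Chernoff bound with $\lambda=\pm t/(4bh+bt)$ gives \eqref{ext}.
\end{proof}

The logarithmic factor cannot be removed.

\begin{proposition}
For all $n$, all $K\geq2$ and all $0<h\leq\frac14n\log K$, there is a model with $H=h$ and $\Var(L)\geq\frac{3}{32}h\log(nK/h)$.
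\end{proposition}

\begin{proof}
Choose the weights so that $S$ determines $X_1,\dots,X_n$. Give one category probability $1-p$ and the others probability $p/(K-1)$, where $0<p\leq1/4$. The entropy $H$ is continuous in $p$, tends to $0$ with $p$, and is at least $\frac14n\log K$ at $p=1/4$. So we can arrange that $H=h$. Put $y=\log(K/p)\geq\log8$. Then $np\leq h\leq2npy$, and in particular $\log(nK/h)\leq y$. Finally,
\begin{align*}
\Var(L)=np(1-p)\left(\log\frac{(K-1)(1-p)}{p}\right)^2\geq\frac34np\left(y-\log\frac83\right)^2\geq\frac{3}{16}npy^2\geq\frac{3}{32}hy.
\end{align*}
\end{proof}

\begin{remark}
For fully observed data, Theorem 2 of \cite{zhao2020} allows the likelihood to be evaluated at group averages of the parameters. That statement does not survive aggregation. Let $n=2m+1$. Take one Bernoulli variable with $(p_i,a_i)=(1/2,m)$, $m$ variables with $(0,1)$, and $m$ variables with $(1,-1)$. Then $S$ is uniform on $\{-m,0\}$, and the average parameter is $1/2$. Under the averaged model, $S+m$ has the law in \eqref{example}. The misspecified likelihood is thus $2^{-n}$ or at least $1/(2n)$, each with probability $1/2$, and its logarithm has variance of order $n^2$.
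\end{remark}

Taking $h=n\log K$ in Theorem \ref{thm:ext}, so that $\kappa\leq2\log K$, gives our last result. It shows that the condition $(\log K)^2/n\to0$, which \cite{zhao2022} proved optimal for fully observed data, is sufficient for every weighted sum.

\begin{corollary}
For all weights, all parameters and all $\epsilon>0$,
\begin{align*}
\Prob\left(|L-\E L|\geq n\epsilon\right)\leq2\exp\left\{-\frac{n\epsilon^2}{112\,(\log K)(4\log K+\epsilon)}\right\}.
\end{align*}
\end{corollary}

\end{document}
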